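\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\I}{\mathcal I}
\newcommand{\thsim}{\widehat\theta_N^{\mathrm{sim}}}

\title{A Short Proof of Consistency and Asymptotic Normality in
Rational Inattention--Additive Random Utility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the large-sample theorem of \citet{zhuA} for parametric rational inattention--additive random utility models. The theorem says that the maximum likelihood estimator is consistent and asymptotically normal, and that an accurately simulated version is first-order equivalent to it. One inequality for the decision maker's problem yields uniqueness, continuity, and positivity of the choice probabilities. Markov's inequality then gives consistency, and one Taylor expansion handles both estimators. The proof invokes no maximum theorem, uniform law of large numbers, or general theorem on extremum estimators, and it removes two integrability assumptions. The identification property that the original imports from a companion paper is kept as a hypothesis. We also prove that property directly in two leading cases.
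\end{abstract}

\section{Introduction}

A rationally inattentive decision maker (DM) weighs the value of information against its cost \citep{sims}. With finitely many alternatives and a Shannon cost, her choices follow a weighted logit rule whose weights solve an optimization problem \citep{mm,cdl}. The rational inattention--additive random utility model (RI--ARUM) of \citet{kz} adds covariates and unobserved heterogeneity to this rule. Its likelihood is awkward to analyze, because the weights are defined implicitly and some of them may be zero.

For linear payoffs, \citet[Proposition~4.1]{zhuA} proves that the maximum likelihood estimator (MLE) is consistent and asymptotically normal. Lemma~A.1 of that paper transfers the result to a simulated MLE. The proof, which is the only one we know, checks the hypotheses of several general theorems in \citet{nm}. \citet{zhuB} takes a similar route for a GMM estimator based on market shares.

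We prove both results directly, using two observations. First, the optimality condition for the weights says that a certain ratio has mean at most one. Applied to an optimum and to a limit of nearby optima, it gives a positive variable $T$ such that both $T$ and $1/T$ have mean at most one. Hence $T=1$, which is uniqueness and continuity at once. Positivity of the choice probabilities follows from the same condition. Second, the mean of the square root of the likelihood ratio involves only numbers between zero and one. Working with square roots therefore removes the need to dominate the log likelihood, to show that it converges uniformly, or even to define its population counterpart. Table~\ref{tab:compare} compares the two proofs. Assumptions~4.2 and~4.3 of \citet{zhuA}, which are envelope conditions on prior payoffs and on the log likelihood, become unnecessary.

\begin{table}[ht]
\centering
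\caption{Ingredients of the two proofs}
\label{tab:compare}
\footnotesize
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.22\textwidth}
>{\raggedright\arraybackslash}p{0.44\textwidth}
>{\raggedright\arraybackslash}p{0.27\textwidth}@{}}
\toprule
Step & \citet{zhuA} & This paper\\
\midrule
Unique, continuous weights & Strict concavity; prior envelope; joint continuity of the objective; Berge's theorem & Inequality~\eqref{eq:key} and Fatou's lemma\\[3pt]
Positive probabilities & Cited from \citet{kz} & Inequality~\eqref{eq:key}\\[3pt]
Consistency & Log-likelihood envelope; uniform law of large numbers; information inequality; extremum consistency theorem & A finite cover and Markov's inequality\\[3pt]
Normality & Uniform convergence of the Hessian; extremum normality theorem & Law of large numbers and a Taylor expansion\\[3pt]
Simulated MLE & A second consistency argument and a second expansion & The same bound and expansion\\
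\bottomrule
\end{tabular}
\end{table}

The tools come from earlier work, and our contribution is to combine them for this model. The optimality condition is that of \citet{cdl}. It is also the inequality of \citet{bc} for log-optimal portfolios, and \citet{rss} make the link between the two problems explicit. Comparing $T$ with $1/T$ is the usual proof that the num\'eraire portfolio is unique \citep[see][]{kk}. Stability of such portfolios is studied by \citet{ac} and \citet{kardaras}. Our consistency argument is the covering argument of \citet{wald} in the Hellinger form of \citet[Chapter~I]{ih}. The local expansion is the classical one of \citet{cramer}.

Identification is an input to both proofs. \citet{zhuA} obtains it by assuming the conditions of the nonparametric analysis in \citet{kz}. We assume only the consequence drawn from those conditions, so our statement contains the original one. We do not reprove the nonparametric result. For linear payoffs, however, we give short direct proofs of identification in two cases: continuous covariates with a scale normalization, and correct beliefs. In these cases the whole theorem is independent of \citet{kz}.

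Sections~\ref{sec:model} and~\ref{sec:est} set out the model and the estimators. Section~\ref{sec:asy} derives the theorem, Section~\ref{sec:id} treats identification, and Section~\ref{sec:conc} closes. Appendix~\ref{app:main} proves the four lemmas on which the theorem rests. Appendix~\ref{app:id} contains the identification proofs.

\section{The Parametric RI--ARUM}
\label{sec:model}

The alternatives are $\J=\{0,\ldots,J\}$. For $t\in\{0,1\}$, let $Z_t$ be the matrix with rows $(X_{t,j}',W_t')$, $j=1,\ldots,J$. The covariates $X_{t,j}$ vary across alternatives, while $W_t$ is common to them. Write $Z=(Z_0\ \ Z_1)$. The inside alternatives have payoff vector $V_0+V_1$, where
\[
V_0=Z_0a+\varepsilon_0,\qquad V_1=Z_1b+\varepsilon_1,\qquad
a=(\alpha',\beta')',\quad b=(\gamma',\delta')'.
\]
Both payoff components of alternative $0$ are zero. The parameter is $\theta=(a',b')'\in\Theta\subseteq\R^{d_\theta}$. If a normalization fixes some coefficients, $\theta$ lists the others.

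The DM sees $V_0=v_0$ and has a prior $\pi_1$, possibly incorrect, over states $\omega=(z_1,e_1)$. State $\omega$ gives payoffs $v_1(\omega;\theta)=z_1b+e_1$, and information has unit cost $\lambda>0$. Let $r=(r_j)_{j\in\J}$ have entries
\[
r_j(\omega;v_0,\theta):=\exp\bigl((v_{0j}+v_{1j}(\omega;\theta))/\lambda\bigr),
\]
and let $\Delta$ be the set of probability vectors on $\J$. The DM's weights $p=p(v_0,\theta)$ solve
\begin{equation}
\max_{p\in\Delta}\ Q(p),\qquad Q(p):=\int\ln(p'r)\,d\pi_1 .
\label{eq:inner}
\end{equation}
When $V_1=v_1$, she selects $j$ with probability
\begin{equation}
P_j(v_1\mid v_0;\theta):=
\frac{p_j\exp((v_{0j}+v_{1j})/\lambda)}
{\sum_{k\in\J}p_k\exp((v_{0k}+v_{1k})/\lambda)} .
\label{eq:logit}
\end{equation}
These formulas come from \citet{mm} and define the likelihood in \citet{zhuA}.\footnote{As there, we fix a Borel selection where \eqref{eq:inner} has several solutions, and we take the estimators to exist and be measurable. Suprema over $\theta$ of jointly Borel functions are measurable once the probability space is completed.}

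Call $(v_0,\theta)$ \emph{nondegenerate} if $r_0,\ldots,r_J$ are affinely independent under $\pi_1$. Equivalently, two vectors $p,q\in\Delta$ with $p'r=q'r$ $\pi_1$-almost surely must be equal. The following is Assumption~2.1 of \citet{zhuA}.

\begin{assumption}
\label{ass:affine}
For each $\theta\in\Theta$, the functions $r_j$ are $\pi_1$-integrable, and $(Z_0a+\varepsilon_0,\theta)$ is nondegenerate with probability one.
\end{assumption}

Integrability does not depend on $v_0$, which only rescales each $r_j$.

\begin{lemma}
\label{lem:inner}
Under Assumption~\ref{ass:affine}, the following hold.
\begin{enumerate}
\item[(i)] Problem~\eqref{eq:inner} has a solution at every $(v_0,\theta)$, and every solution $p$ satisfies
\begin{equation}
\int\frac{q'r}{p'r}\,d\pi_1\le1\qquad\text{for all }q\in\Delta .
\label{eq:key}
\end{equation}
\item[(ii)] At a nondegenerate $(v_0,\theta)$ the solution is unique. It is the limit of any solutions $p^n$ at points $(v_0^n,\theta^n)\to(v_0,\theta)$.
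\item[(iii)] For each $\theta$ and $j\in\J$, there is a nonempty open set of $v_0\in\R^J$ on which every solution has $p_j>0$.
\end{enumerate}
\end{lemma}

Inequality~\eqref{eq:key} is the first-order condition in the direction of $q$. Appendix~\ref{app:inner} deduces parts (ii) and (iii) from it alone, treating interior and boundary solutions alike.

\section{Estimation}
\label{sec:est}

\subsection{Exact maximum likelihood}

The next assumption collects Assumptions~3.1--3.3 and~4.4 of \citet{zhuA}.

\begin{assumption}
\label{ass:data}
The variables $Z$, $\varepsilon_0$, $\varepsilon_1$ are independent. The cost $\lambda$, the prior $\pi_1$, and the laws $F_{\varepsilon_0}$, $F_{\varepsilon_1}$ are known, and the support of $F_{\varepsilon_0}$ is $\R^J$. The choices and covariates $(Y_i,Z_i)$, $i=1,\ldots,N$, are i.i.d.\ draws from the model at $\theta_0\in\Theta$.
\end{assumption}

The conditional choice probabilities (CCPs) are
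\[
\Phi_j(z;\theta):=\iint P_j(z_1b+e_1\mid z_0a+e_0;\theta)\,
dF_{\varepsilon_0}(e_0)\,dF_{\varepsilon_1}(e_1),\qquad j\in\J .
\]
They sum to one, and $\Pr(Y=j\mid Z)=\Phi_j(Z;\theta_0)$. Integrating Lemma~\ref{lem:inner} gives the two further properties that we need (Appendix~\ref{app:ccp}).

\begin{lemma}
\label{lem:ccp}
Under Assumptions~\ref{ass:affine} and~\ref{ass:data}, each $\Phi_j$ is strictly positive. For each $\theta\in\Theta$, it is continuous at $(z,\theta)$ for almost every $z$. If all pairs $(v_0,\theta)$ are nondegenerate, it is continuous everywhere.
\end{lemma}

Set $\ell_i(\theta):=\ln\Phi_{Y_i}(Z_i;\theta)$ and $L_N(\theta):=N^{-1}\sum_{i=1}^N\ell_i(\theta)$. The exact MLE $\widehat\theta_N$ is a maximizer of $L_N$ over $\Theta$.

\subsection{Simulated maximum likelihood}

Replacing $\pi_1$, $F_{\varepsilon_0}$, and $F_{\varepsilon_1}$ by empirical distributions of simulation draws turns $L_N$ into a criterion $\widehat L_N$. The simulated MLE $\thsim$ is a maximizer of $\widehat L_N$ over $\Theta$. The draws matter below only through the accuracy conditions in Assumption~\ref{ass:sim}.

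\section{Asymptotic Theory}
\label{sec:asy}

We analyze any estimator that nearly attains the likelihood at $\theta_0$ and nearly solves the likelihood equation. The exact and simulated MLEs are two instances.

\subsection{Exact maximum likelihood}

\begin{assumption}
\label{ass:compact}
$\Theta$ is compact.
\end{assumption}

\begin{assumption}
\label{ass:id}
(i) If $\theta\in\Theta$ and $\Phi(Z;\theta)=\Phi(Z;\theta_0)$ almost surely, then $Z_0a=Z_0a_0$ and $Z_1b=Z_1b_0$ almost surely.
(ii) For $t\in\{0,1\}$, $\E[Z_t'Z_t]$ is finite and positive definite.
\end{assumption}

Compactness and part (ii) are Assumptions~4.1 and~4.5 of \citet{zhuA}. That paper also imposes, by reference, the support and regularity conditions of \citet{kz} and normalizations of location and scale. Their sole use there is to assert part (i), in the display preceding its Lemma~4.2. Since part (ii) turns equal payoffs into equal coefficients, we have for $\theta\in\Theta$
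\begin{equation}
\Phi(Z;\theta)=\Phi(Z;\theta_0)\ \text{almost surely}
\quad\Longrightarrow\quad\theta=\theta_0 .
\label{eq:id}
\end{equation}
We use Assumption~\ref{ass:id} only through \eqref{eq:id}.

\begin{lemma}
\label{lem:global}
Under Assumptions~\ref{ass:affine}, \ref{ass:data}, \ref{ass:compact}, and~\ref{ass:id}, for each $\eta>0$ there are $c>0$ and $M<\infty$ such that, for all $N$,
\[
\Pr\Bigl(\sup_{\theta\in\Theta:\,\|\theta-\theta_0\|\ge\eta}L_N(\theta)\ge L_N(\theta_0)-c\Bigr)\le Me^{-cN/2}.
\]
\end{lemma}

The reason is that the root likelihood ratio of one observation has mean below one at each $\theta\ne\theta_0$, even after a supremum is taken over a small ball. These means multiply across observations. Appendix~\ref{app:global} gives the details.

Now let $\widetilde\theta_N\in\Theta$ be any estimator with
\begin{equation}
L_N(\widetilde\theta_N)\ge L_N(\theta_0)-o_p(1).
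\label{eq:A}
\end{equation}
Lemma~\ref{lem:global} gives $\Pr(\|\widetilde\theta_N-\theta_0\|\ge\eta)\le Me^{-cN/2}+o(1)$, so $\widetilde\theta_N$ is consistent.

For the limit distribution we use Assumption~4.6 of \citet{zhuA}, with its neighborhood shrunk to a ball. All derivatives are with respect to $\theta$.

\begin{assumption}
\label{ass:smooth}
There is an open ball $\mathcal N_0\subseteq\Theta$ centered at $\theta_0$ such that:
\begin{enumerate}
\item[(i)] almost surely, each $\Phi_j(Z;\cdot)$ is of class $C^2$ on $\mathcal N_0$;
\item[(ii)] with $s_i:=\nabla\ell_i(\theta_0)$, the matrix $\I:=\E[s_is_i']$ is finite and positive definite;
\item[(iii)] $\E\sup_{\mathcal N_0}\|\nabla^2\ell_i\|<\infty$.
\end{enumerate}
\end{assumption}

\begin{lemma}
\label{lem:local}
Under Assumptions~\ref{ass:affine}, \ref{ass:data}, and~\ref{ass:smooth}, $\E s_i=0$. Moreover, for any random radii $\eta_N\xrightarrow{p}0$,
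\[
\sup_{\theta\in\mathcal N_0:\,\|\theta-\theta_0\|\le\eta_N}\|\nabla^2L_N(\theta)+\I\|\xrightarrow{p}0 .
\]
\end{lemma}

Appendix~\ref{app:local} derives this from the ordinary law of large numbers. Suppose that $\widetilde\theta_N$ satisfies \eqref{eq:A}, so that it lies in $\mathcal N_0$ with probability tending to one, and that
\begin{equation}
\nabla L_N(\widetilde\theta_N)=o_p(N^{-1/2}).
\label{eq:B}
\end{equation}
Integrate $\nabla^2L_N$ along the segment from $\theta_0$ to $\widetilde\theta_N$. By Lemma~\ref{lem:local} with $\eta_N=\|\widetilde\theta_N-\theta_0\|$,
\[
o_p(1)=\sqrt N\,\nabla L_N(\widetilde\theta_N)
=\frac1{\sqrt N}\sum_{i=1}^Ns_i-\bigl(\I+o_p(1)\bigr)\sqrt N(\widetilde\theta_N-\theta_0).
\]
The normalized sum converges in distribution to $\mathcal N(0,\I)$ by the central limit theorem, and $\I$ is invertible. Therefore
\begin{equation}
\sqrt N(\widetilde\theta_N-\theta_0)
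=\I^{-1}\frac1{\sqrt N}\sum_{i=1}^Ns_i+o_p(1)
\xrightarrow{d}\mathcal N(0,\I^{-1}).
\label{eq:linear}
\end{equation}

The exact MLE satisfies \eqref{eq:A} with no error term, so Lemma~\ref{lem:global} and the Borel--Cantelli lemma give almost sure convergence. It satisfies \eqref{eq:B} because $\nabla L_N(\widehat\theta_N)=0$ whenever $\widehat\theta_N\in\mathcal N_0$. We have proved the following result, which contains Proposition~4.1 of \citet{zhuA}.

\begin{proposition}
\label{prop:exact}
Under Assumptions~\ref{ass:affine}, \ref{ass:data}, \ref{ass:compact}, and~\ref{ass:id}, $\widehat\theta_N\to\theta_0$ almost surely. If Assumption~\ref{ass:smooth} also holds, then
\[
\sqrt N(\widehat\theta_N-\theta_0)\xrightarrow{d}\mathcal N(0,\I^{-1}).
\]
\end{proposition}

\subsection{Simulated maximum likelihood}

We impose the accuracy conditions of \citet[Section~4.2]{zhuA}.

\begin{assumption}
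\label{ass:sim}
With probability tending to one, $\widehat L_N$ is of class $C^2$ on $\mathcal N_0$. The error $G_N:=\widehat L_N-L_N$ satisfies
\[
\sup_\Theta|G_N|=o_p(1),\qquad
\sup_{\mathcal N_0}\|\nabla G_N\|=o_p(N^{-1/2}),\qquad
\sup_{\mathcal N_0}\|\nabla^2G_N\|=o_p(1).
\]
\end{assumption}

Since $\thsim$ maximizes $\widehat L_N$, we have $L_N(\thsim)\ge L_N(\theta_0)-2\sup_\Theta|G_N|$, which is \eqref{eq:A}. With probability tending to one, $\thsim$ then lies in $\mathcal N_0$ and $\nabla L_N(\thsim)=-\nabla G_N(\thsim)$, which gives \eqref{eq:B}. Both estimators thus have the expansion \eqref{eq:linear}. Finally, Lemma~\ref{lem:local} and the bound on $\nabla^2G_N$ give the limit of the simulated Hessian. This proves the next result, which contains Lemma~A.1 of \citet{zhuA}.

\begin{proposition}
\label{prop:sim}
Under Assumptions~\ref{ass:affine}, \ref{ass:data}, and~\ref{ass:compact}--\ref{ass:sim},
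\[
\thsim\xrightarrow{p}\theta_0,\qquad
\sqrt N(\thsim-\widehat\theta_N)\xrightarrow{p}0,\qquad
-\nabla^2\widehat L_N(\thsim)\xrightarrow{p}\I,
\]
and $\sqrt N(\thsim-\theta_0)\xrightarrow{d}\mathcal N(0,\I^{-1})$.
\end{proposition}

\section{Identification}
\label{sec:id}

The original theorem does not require this section. Its purpose is to give explicit conditions under which Assumption~\ref{ass:id} can be deleted from both propositions.

\begin{proposition}
\label{prop:id}
Let Assumptions~\ref{ass:affine} and~\ref{ass:data} hold, and let all pairs $(v_0,\theta)$ be nondegenerate. Then \eqref{eq:id} holds in each of the following cases.
\begin{enumerate}
\item[(a)] \emph{Continuous covariates.} The vector $(X,W)$ of all covariates lies almost surely in an open set contained in its support. One coordinate of $\alpha$ and one of $\gamma$ are fixed at known nonzero values, $\beta$ is free and has at least one coordinate, and Assumption~\ref{ass:smooth} holds.
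\item[(b)] \emph{Correct beliefs.} The matrices $Z_0$ and $Z_1$ are independent, $\pi_1$ is the law of $(Z_1,\varepsilon_1)$, and $\E[Z'Z]$ is finite and positive definite.
\end{enumerate}
\end{proposition}

All pairs are nondegenerate if, for example, each $v_1(\cdot;\theta)$ has a Lebesgue density under $\pi_1$. Case (a) allows incorrect priors and uses the familiar invariance argument for index models \citep[e.g.,][]{ichimura}. Case (b) allows bounded or discrete covariates and fixes no coefficient. It covers the Monte Carlo design of \citet{zhuA} with independently drawn covariates. Its proof applies \eqref{eq:key} at two parameter values and adds the results, a revealed-preference argument in the spirit of \citet{cd}.

\citet{kz} and \citet{wang} also study identification under correct beliefs, in nonparametric and semiparametric settings. We do not claim that our two cases cover everything allowed by their conditions.

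\section{Conclusion}
\label{sec:conc}

Given identification and local smoothness, the large-sample theory of the parametric RI--ARUM needs only one fact about the DM's problem, namely \eqref{eq:key}. Under correct beliefs the same inequality also identifies the coefficients. Smoothness and simulation accuracy remain high-level assumptions, as in \citet{zhuA}. Deriving them from conditions on the shocks and the numbers of draws is a separate problem.

\appendix

\section{Proofs for Sections~\ref{sec:model}--\ref{sec:asy}}
\label{app:main}

\subsection{Proof of Lemma~\ref{lem:inner}}
\label{app:inner}

(i) Since $\ln(p'r)$ is bounded above by the integrable function $\sum_jr_j$, Fatou's lemma makes $Q$ upper semicontinuous on $\Delta$. So $Q$ has a maximizer $p$, and $Q(p)$ is finite because $Q(1,0,\ldots,0)=0$. For $q\in\Delta$, put $T=q'r/p'r$. For $0<t\le1/2$,
\[
0\ge\frac{Q(p+t(q-p))-Q(p)}{t}=\int\frac{\ln(1+t(T-1))}{t}\,d\pi_1 .
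\]
The integrand is at least $t^{-1}\ln(1-t)\ge-2$ and tends to $T-1$ as $t\downarrow0$. Fatou's lemma gives \eqref{eq:key}.

(ii) Let $p$ be any solution at $(v_0,\theta)$, let $\bar p$ be any limit point of $(p^n)$, and put $T=\bar p'r/p'r$. Then $\int T\,d\pi_1\le1$ by \eqref{eq:key}. Next apply \eqref{eq:key} at $(v_0^n,\theta^n)$ with $q=p$. Along a subsequence with $p^n\to\bar p$ the integrands converge pointwise to $1/T$, so $\int T^{-1}d\pi_1\le1$ by Fatou's lemma. Hence
\[
\int\frac{(T-1)^2}{T}\,d\pi_1=\int\bigl(T+T^{-1}-2\bigr)\,d\pi_1\le0 .
\]
Thus $T=1$ almost surely, and nondegeneracy gives $\bar p=p$. Because $\Delta$ is compact, $p^n\to p$. Because $p$ was an arbitrary solution, it is the only one.

(iii) If $p_j=0$, then $p'r\le\max_{k\ne j}r_k$. Taking $q$ in \eqref{eq:key} to be the $j$th vertex of $\Delta$ gives
\[
1\ge\exp\Bigl(\min_{k\ne j}\frac{v_{0j}-v_{0k}}{\lambda}\Bigr)
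\int\exp\Bigl(\min_{k\ne j}\frac{v_{1j}(\omega;\theta)-v_{1k}(\omega;\theta)}{\lambda}\Bigr)\,d\pi_1(\omega).
\]
The integral is positive and does not involve $v_0$. So for large $C$, every solution has $p_j>0$ on the nonempty open set where $\min_{k\ne j}(v_{0j}-v_{0k})>C$. \qed

\subsection{Proof of Lemma~\ref{lem:ccp}}
\label{app:ccp}

By full support, $z_0a+\varepsilon_0$ falls in the open set of Lemma~\ref{lem:inner}(iii) with positive probability. There $P_j>0$, so $\Phi_j(z;\theta)>0$.

Fix $\theta$. By independence and Fubini's theorem, almost every $z$ is such that $(z_0a+e_0,\theta)$ is nondegenerate for $F_{\varepsilon_0}$-almost every $e_0$. If all pairs are nondegenerate, every $z$ is such. For these $z$ and $e_0$, Lemma~\ref{lem:inner}(ii) and \eqref{eq:logit} show that the integrand defining $\Phi_j$ is continuous at $(z,\theta)$. It lies in $[0,1]$, so bounded convergence applies. \qed

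\subsection{Proof of Lemma~\ref{lem:global}}
\label{app:global}

For a relatively open ball $B$ of $\Theta$, let
\[
R_i(B):=\sup_{\vartheta\in B}\sqrt{\frac{\Phi_{Y_i}(Z_i;\vartheta)}{\Phi_{Y_i}(Z_i;\theta_0)}},
\qquad\text{so that}\qquad
\E R_i(B)=\E\sum_{j\in\J}\sup_{\vartheta\in B}\sqrt{\Phi_j(Z;\vartheta)\Phi_j(Z;\theta_0)} .
\]
Let $B$ shrink to its center $\theta\ne\theta_0$. By Lemma~\ref{lem:ccp} and bounded convergence,
\[
\E R_i(B)\longrightarrow
1-\tfrac12\,\E\sum_{j\in\J}\Bigl(\sqrt{\Phi_j(Z;\theta)}-\sqrt{\Phi_j(Z;\theta_0)}\Bigr)^2 ,
\]
which is less than one by \eqref{eq:id}. The compact set $\{\theta\in\Theta:\|\theta-\theta_0\|\ge\eta\}$ is therefore covered by balls $B_1,\ldots,B_M$ with $\E R_i(B_m)\le e^{-c}$ for some $c>0$. By Markov's inequality and independence,
\[
\Pr\Bigl(\sup_{B_m}L_N\ge L_N(\theta_0)-c\Bigr)
\le\Pr\Bigl(\prod_{i=1}^NR_i(B_m)\ge e^{-cN/2}\Bigr)
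\le e^{cN/2}e^{-cN}.
\]
Summing over $m$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:local}}
\label{app:local}

Since the CCPs are positive, $\ell_i$ is almost surely $C^2$ on $\mathcal N_0$. Differentiate the finite sum $\sum_j\exp(\ln\Phi_j(Z_i;\theta))=1$ once and twice at $\theta_0$. This gives
\[
\E[s_i\mid Z_i]=0,\qquad \E[s_is_i'+\nabla^2\ell_i(\theta_0)\mid Z_i]=0 .
\]
All terms are integrable, so $\E s_i=0$ and $\E\nabla^2\ell_i(\theta_0)=-\I$.

For small $\eta>0$, let $D_i(\eta):=\sup_{\|\theta-\theta_0\|\le\eta}\|\nabla^2\ell_i(\theta)-\nabla^2\ell_i(\theta_0)\|$. With probability tending to one $\eta_N\le\eta$, and then the supremum in the lemma is at most
\[
\|\nabla^2L_N(\theta_0)+\I\|+\frac1N\sum_{i=1}^ND_i(\eta).
\]
By the law of large numbers this converges to $\E D_i(\eta)$. By Assumption~\ref{ass:smooth}(iii) and dominated convergence, $\E D_i(\eta)\to0$ as $\eta\downarrow0$. \qed

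\section{Proofs for Section~\ref{sec:id}}
\label{app:id}

Suppose that $\Phi(Z;\theta)=\Phi(Z;\theta_0)$ almost surely. By Lemma~\ref{lem:inner}, the sets $U_j:=\{v_0:p_j(v_0,\theta_0)>0\}$, $j\in\J$, are open and nonempty, and they cover $\R^J$. Call distinct $j$ and $k$ \emph{linked} if $U_j\cap U_k\ne\emptyset$. Since $\R^J$ is connected, a chain of links joins any two alternatives. If $j$ and $k$ are linked, full support gives
\begin{equation}
\Pr(z_0a_0+\varepsilon_0\in U_j\cap U_k)>0\qquad\text{for every }z_0 .
\label{eq:link}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:id}(a)}

By continuity, $\Phi(\cdot;\theta)=\Phi(\cdot;\theta_0)$ throughout the open set in the hypothesis. Let $z$ be any point of that set.

Suppose that $b_0$ is not a multiple of $b$. Choose $h$ with $h'b=0$ and $h'b_0=1$, and add $\tau h'$ to every row of $z_1$, with $\tau>0$ small. The CCPs under $\theta$ do not change. Under $\theta_0$, every realized inside payoff rises by $\tau$ and the weights stay fixed. So $P_0$ falls weakly, and strictly when $0<p_0<1$. Alternative $0$ is linked to some other alternative, so by \eqref{eq:link} $\Phi_0$ falls strictly. This is a contradiction.

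Suppose that $a_0$ is not a multiple of $a$. The same perturbation of $z_0$, with $\tau$ of either sign, shows that $\Phi(z;\theta_0)$ is unaffected by a small common shift of the inside components of $V_0$. A small change in $\beta$ produces exactly such a shift. The $\beta$-components of $s_i$ therefore vanish almost surely, contradicting Assumption~\ref{ass:smooth}(ii).

Thus $a_0$ and $b_0$ are multiples of $a$ and $b$. The fixed coordinates force both factors to equal one. \qed

\subsection{Proof of Proposition~\ref{prop:id}(b)}

Evaluate $r$, $p$, and $P$ at $\theta_0$, with $v_0=Z_0a_0+\varepsilon_0$ and $\omega=(Z_1,\varepsilon_1)$. Define $\tilde r$, $\tilde p$, and $\tilde P$ likewise at $\theta$, with $v_0=Z_0a+\varepsilon_0$. Put
\[
d_j:=\ln(\tilde r_j/r_j),\qquad
g_j:=d_j+\ln(p'r/\tilde p'\tilde r),\qquad
\psi(x):=e^x-1-x .
\]
Here $d_0=0$ and $(d_1,\ldots,d_J)'=[Z_0(a-a_0)+Z_1(b-b_0)]/\lambda$, an integrable function of $Z$. Substituting $P_j=p_jr_j/p'r$ and $\tilde P_j=\tilde p_j\tilde r_j/\tilde p'\tilde r$ gives
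\[
\sum_{j\in\J}\bigl[P_j\psi(g_j)+\tilde P_j\psi(-g_j)\bigr]
=\frac{p'\tilde r}{\tilde p'\tilde r}+\frac{\tilde p'r}{p'r}-2
-\sum_{j\in\J}(P_j-\tilde P_j)d_j .
\]
Given $(Z_0,\varepsilon_0)$, the weights are fixed and $\omega$ has law $\pi_1$. Each ratio on the right thus has mean at most one by \eqref{eq:key}. The last sum has mean zero, because $\E[P_j-\tilde P_j\mid Z]=\Phi_j(Z;\theta_0)-\Phi_j(Z;\theta)=0$. The left side is nonnegative, so it vanishes almost surely.

Since $\psi$ vanishes only at zero, almost surely $g_j=0$ for every $j$ with $p_j>0$. Hence $d_j=d_k$ almost surely on the event $\{p_jp_k>0\}$. If $j$ and $k$ are linked, this event has positive probability given $Z$ by \eqref{eq:link}, so $d_j=d_k$ almost surely. Following chains of links, $d_j=d_0=0$ for all $j$. Positive definiteness of $\E[Z'Z]$ now gives $\theta=\theta_0$. \qed

\end{document}
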